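\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{I}}

\begin{document}
\title{\textbf{Bilateral Backstepping for 1-D Reaction-Diffusion, Wave and Equal-Speed $2\times2$ Hyperbolic PDEs using a Single First-Order Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the bilateral backstepping results of Vazquez and Krstic, in which a linear PDE on an interval is stabilized from both ends. The plants are reaction-diffusion equations, $2\times2$ hyperbolic systems with equal and opposite speeds, and wave equations with first-order terms (which are brought to rest). Diffusivity and speeds are constant, and the other coefficients need only be continuous. All three designs follow from one first-order identity, which is proved by Leibniz's rule and the contraction principle. The reaction-diffusion design is obtained by applying this identity twice, so it needs no kernel analysis of its own. For constant coefficients we recover the explicit kernels, and for a positive constant reaction we compare the unilateral and bilateral gains in closed form.
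\end{abstract}

\section{Introduction}
Backstepping stabilizes a PDE from its boundary through an invertible Volterra transformation that turns the plant into a stable target system. It is well established for reaction-diffusion equations~\cite{book} and first-order hyperbolic systems~\cite{coron,huolive}, and its many other uses are surveyed in~\cite{survey}. Vazquez and Krstic~\cite{VK} adapted it to bilateral control, where both ends of $[-L,L]$ are actuated, by letting the integral run from $-x$ to $x$. Other bilateral designs allow unequal speeds~\cite{auriol} or an off-center folding point~\cite{chen}; these are not considered here.

The main result of~\cite{VK} concerns reaction-diffusion equations with constant diffusivity and $2\times2$ systems with equal and opposite constant speeds. It says that the kernel equations are well-posed and that the resulting transformation is invertible and maps the closed loop to a stable target. We state it as Theorems~\ref{th-rd} and~\ref{th-hyp}, with the wave equation as a corollary. The original argument treats the two classes separately. It derives two sets of kernel equations, solves one by quoting the theory of Goursat's problem and the other by an induction on successive approximations, and quotes Volterra theory for the inversion.

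Here we make a single computation. For a first-order $2\times2$ differential operator $A$ we build a scalar-valued transformation $P$ with $(Pf)'=PAf$, up to a diagonal term. Each component of the hyperbolic transformation is such a $P$. Moreover, $A$ can be chosen so that $A^2(u,0)=(u''+qu,0)$ for any given continuous $q$. Then $u\mapsto P(u,0)$ is the reaction-diffusion transformation, because $(Pf)''=PA^2f$. The second-order Leibniz and integration-by-parts computation disappears, and so does the separate Goursat problem. One short lemma provides the kernel, its uniqueness, the bound of~\cite{VK}, and the inverse. The coefficients, differentiable in~\cite{VK}, need only be continuous.

The closest earlier work is~\cite{VKcoupled}, which rewrites parabolic kernel equations as first-order hyperbolic ones in the unilateral setting. There the second-order equations are still derived by integrating by parts twice, and the link serves to import a well-posedness theorem. We make the link between the transformations themselves, which removes that derivation. Integrals from $-x$ to $x$ are also classical as transmutation operators for Schr\"odinger and Dirac equations~\cite{marchenko,campos,torba}, and~\cite{torba} also passes from the former equation to the latter. For merely continuous potentials, the proofs of the second-order identity reviewed in~\cite{campos} use Riemann's function or approximate the potential; we need neither. Our choice of $A$ is the familiar reduction of the AKNS system to the Schr\"odinger equation~\cite{akns}. The weighted norm is Bielecki's~\cite{bielecki}, and solving kernel equations by a contraction is standard~\cite{huolive}. Our contribution is the short route through these ingredients.

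Section~\ref{sect-rd} proves the identity and treats reaction-diffusion equations. Sections~\ref{sect-hyp} and~\ref{sect-wave} apply the identity to hyperbolic systems and wave equations. Section~\ref{sect-explicit} gives explicit kernels, Section~\ref{sect-comp} compares gains, and Section~\ref{sect-concl} concludes.

\section{Reaction-diffusion equations}\label{sect-rd}
Consider, for $t>0$ and $x\in[-L,L]$, the plant
\begin{gather}
u_t=\epsilon u_{xx}+\lambda(x)u,\label{rd}\\
u(t,L)=U_1(t),\qquad u(t,-L)=U_2(t),\label{rdbc}
\end{gather}
with $\epsilon>0$ and $\lambda$ continuous, and put $q=\lambda/\epsilon$. We want the transformation
\begin{equation}\label{T}
w(x)=Tu(x)=u(x)-\int_{-x}^xK(x,\xi)u(\xi)\,d\xi
\end{equation}
to lead to the target system
\begin{equation}\label{heat}
w_t=\epsilon w_{xx},\qquad w(t,\pm L)=0.
\end{equation}
The kernel is defined on the hourglass $\mathcal T=\{|\xi|\le|x|\le L\}$. With $D_\pm=\partial_x\pm\partial_\xi$, so that $D_-D_+=\partial_x^2-\partial_\xi^2$, the kernel equations of~\cite{VK} read
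\begin{gather}
D_-D_+K=q(\xi)K,\label{K1}\\
K(x,x)=-\frac12\int_0^xq(s)\,ds,\qquad K(x,-x)=0,\label{K2}
\end{gather}
and the control laws are
\begin{equation}\label{rdlaw}
U_1=\int_{-L}^L\!K(L,\xi)u\,d\xi,\quad
U_2=-\int_{-L}^L\!K(-L,\xi)u\,d\xi.
\end{equation}

We regard $D_\pm$ as directional derivatives. Thus $D_\pm g=h$ means that $g$ and $h$ are continuous on $\mathcal T$ and
\begin{equation}\label{char}
g(x,\xi)=g(p,\mp p)+\int_p^xh\bigl(s,\xi\mp(x-s)\bigr)\,ds,
\end{equation}
where $p=(x\mp\xi)/2$. For either sign of $x$, the point $p$ lies between $0$ and $x$ and the path of integration stays in $\mathcal T$.

We write $|\cdot|$ for the largest modulus of the entries of a vector or matrix, and $\|\cdot\|$ for the norm of $L^2=L^2(-L,L)$. Solutions of plants and targets are understood to be continuous in $L^2$ for $t\ge0$. For $t>0$ they are continuously differentiable in $L^2$ and take values in $H^2$ (in $H^1$ for first-order systems).

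\begin{theorem}\label{th-rd}
Let $\epsilon>0$ and let $\lambda$ be continuous. Then (\ref{K1})--(\ref{K2}) has a unique solution $K$, and $K\in C^1(\mathcal T)$. The transformation $T$ is boundedly invertible on $L^2$ and maps solutions of (\ref{rd})--(\ref{rdbc}), (\ref{rdlaw}) to solutions of (\ref{heat}). Consequently
\begin{equation}\label{decay}
\|u(t)\|\le\|T\|\,\|T^{-1}\|\,\e^{-\epsilon\pi^2t/(4L^2)}\|u(0)\|.
\end{equation}
\end{theorem}

\subsection{A first-order problem}
The following lemma is used both to find the kernel and to invert the transformation.

\begin{lemma}\label{lem}
Let $X$ be the space of continuous $\mathbb R^n$-valued functions on $\mathcal T$, or on $[-L,L]$.

(a) Let $V:X\to X$ be linear, and suppose that for some $m\ge0$
\begin{equation}\label{volt}
|g|\le\e^{4m|x|}\ \Longrightarrow\ |Vg|\le3m\int_0^{|x|}\e^{4ms}ds.
\end{equation}
Then for each $h\in X$ the equation $g=h+Vg$ has a unique solution in $X$, and $|g|\le\e^{4m|x|}\max|h|$.

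(b) For any continuous $n\times n$ kernel $K$ on $\mathcal T$, the map (\ref{T}) is boundedly invertible on $L^2$.
\end{lemma}
\begin{proof}
(a) The last expression in (\ref{volt}) is $\frac34(\e^{4m|x|}-1)$. So, in the norm $\max(\e^{-4m|x|}|g|)$, the map $g\mapsto h+Vg$ is a contraction of $X$ that preserves the closed ball of radius $\max|h|$ about $0$.

(b) The integral term $V=I-T$ is bounded from $L^2$ to $C[-L,L]$ and satisfies (\ref{volt}) with $m=n\max|K|$. Now $Tu=w$ holds exactly when $g=u-w$ is a continuous solution of $g=Vw+Vg$, and (a) applies.
\end{proof}

Let $M(x)$ be any continuous $2\times2$ matrix on $[-L,L]$. For a column $f=(f_1,f_2)$ and a row $k=(k_1,k_2)$ define
\begin{align}
Af&=(f_1',-f_2')+Mf,\\
Pf(x)&=f_1(x)-\int_{-x}^xk(x,\xi)f(\xi)\,d\xi.
\end{align}

\begin{proposition}\label{prop}
The equations
\begin{gather}
(D_+k_1,\,D_-k_2)=k\,\bigl(M(\xi)-M_{11}(x)I\bigr),\label{k1}\\
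k_1(x,-x)=0,\qquad k_2(x,x)=-\tfrac12M_{12}(x)\label{k2}
\end{gather}
have a unique solution on $\mathcal T$. It satisfies $|k|\le\frac m2\e^{4m|x|}$, where $m=\max|M|$. With this kernel, $Pf\in H^1$ for all $f\in H^1$, and
\begin{equation}\label{id}
\boxed{(Pf)'+M_{11}Pf=PAf.}
\end{equation}
\end{proposition}
\begin{proof}
By (\ref{char}), the equations say that $k=h+Vk$, where $h=\bigl(0,-\frac12M_{12}(\frac{x+\xi}2)\bigr)$ and $Vk$ consists of the integrals in (\ref{char}) of the two entries on the right of (\ref{k1}). These entries have modulus at most $3m|k|$, and $p$ lies between $0$ and $x$. Hence (\ref{volt}) holds, and Lemma~\ref{lem}(a) gives existence, uniqueness and the bound.

Leibniz's rule can be written in two ways:
\begin{equation}\label{leib}
\frac d{dx}\int_{-x}^xg(x,\xi)\,d\xi=2g(x,\mp x)+\int_{-x}^xD_\pm g\,d\xi.
\end{equation}
Indeed, the integral on the left equals $2\int_0^xg(x,\pm(x-2p))\,dp$. For $f\in C^1$, use the upper signs for $g=k_1f_1(\xi)$ and the lower signs for $g=k_2f_2(\xi)$. By (\ref{k1})--(\ref{k2}),
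\begin{align*}
(Pf)'(x)={}&f_1'(x)+M_{12}(x)f_2(x)\\
&-\int_{-x}^xk(x,\xi)\bigl[Af(\xi)-M_{11}(x)f(\xi)\bigr]d\xi,
\end{align*}
which is (\ref{id}). It extends to $H^1$ by density, since $P$ and $PA$ are bounded from $H^1$ to $L^2$.
\end{proof}

No boundary conditions are imposed on $f$ in (\ref{id}), so the identity can be applied again to $Af$ whenever $Af\in H^1$.

\subsection{Proof of Theorem~\ref{th-rd}}
Take
\begin{equation}\label{Mq}
M=\begin{pmatrix}0&q\\1&0\end{pmatrix},\qquad K=k_1,
\end{equation}
so that $Tu=P(u,0)$. For $u\in H^2$ we have $A(u,0)=(u',u)$ and $A(u',u)=(u''+qu,0)$. Applying (\ref{id}) twice gives
\begin{equation}\label{square}
(Tu)'=P(u',u),\qquad(Tu)''=T(u''+qu).
\end{equation}
Thus $w=Tu$ satisfies $w_t=Tu_t=\epsilon w_{xx}$, and (\ref{rdlaw}) says precisely that $w(t,\pm L)=0$. By Poincar\'e's inequality,
\[
\frac d{dt}\|w\|^2=-2\epsilon\|w_x\|^2\le-\frac{\epsilon\pi^2}{2L^2}\|w\|^2.
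\]
Since $T$ is boundedly invertible by Lemma~\ref{lem}(b), this proves (\ref{decay}).

It remains to identify $K$ with the kernel of~\cite{VK}. For the matrix (\ref{Mq}), equation (\ref{k1}) reads $D_+k_1=k_2$, $D_-k_2=q(\xi)k_1$. Along the diagonal, the first of these gives $\frac d{dx}k_1(x,x)=k_2(x,x)$. Hence a function $K$ solves (\ref{K1})--(\ref{K2}) if and only if $(K,D_+K)$ solves (\ref{k1})--(\ref{k2}), which gives existence and uniqueness. Finally, with $y=(x+\xi)/2$ and $z=(x-\xi)/2$, two uses of (\ref{char}) give
\[
K=-\frac12\int_0^y\!q(s)\,ds+\int_0^y\!\!\int_0^z\!q(s-r)K(s+r,s-r)\,dr\,ds,
\]
so $K\in C^1(\mathcal T)$. \hfill$\blacksquare$

\section{Hyperbolic $2\times2$ systems with equal speeds}\label{sect-hyp}
Consider next, on $[-L,L]$, the plant
\begin{gather}
u_t=-\epsilon u_x+c_1(x)u+c_2(x)v,\label{hyp1}\\
v_t=\epsilon v_x+c_3(x)u+c_4(x)v,\label{hyp2}\\
u(t,-L)=U_1(t),\qquad v(t,L)=U_2(t).\label{hyp3}
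\end{gather}
The target system is
\begin{equation}\label{target}
\begin{aligned}
\alpha_t&=-\epsilon\alpha_x+c_1(x)\alpha,&\quad\alpha(t,-L)&=0,\\
\beta_t&=\epsilon\beta_x+c_4(x)\beta,&\beta(t,L)&=0,
\end{aligned}
\end{equation}
and the transformation is
\begin{equation}\label{Thyp}
\begin{pmatrix}\alpha\\\beta\end{pmatrix}=
\begin{pmatrix}u\\v\end{pmatrix}-\int_{-x}^x
\begin{pmatrix}K^{uu}&K^{uv}\\K^{vu}&K^{vv}\end{pmatrix}
\begin{pmatrix}u(\xi)\\v(\xi)\end{pmatrix}d\xi.
\end{equation}

\subsection{Kernel equations and stabilization}
The kernel equations are\footnote{The equations printed in~\cite{VK} carry the opposite sign of $\epsilon$ and two misplaced superscripts. Proposition~\ref{prop} solves the equations for either sign; we use the one that (\ref{hyp1})--(\ref{hyp2}) requires. We have also corrected signs in $U_1$ and in the explicit hyperbolic kernels, and the choice of inflow ends for the wave equation.}
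\begin{equation}\label{Khyp}
\begin{aligned}
\epsilon D_+K^{uu}&=(c_1(x)-c_1(\xi))K^{uu}-c_3(\xi)K^{uv},\\
\epsilon D_-K^{uv}&=(c_1(x)-c_4(\xi))K^{uv}-c_2(\xi)K^{uu},\\
\epsilon D_+K^{vv}&=(c_4(\xi)-c_4(x))K^{vv}+c_2(\xi)K^{vu},\\
\epsilon D_-K^{vu}&=(c_1(\xi)-c_4(x))K^{vu}+c_3(\xi)K^{vv},
\end{aligned}
\end{equation}
with boundary conditions
\begin{equation}\label{Khypbc}
\begin{aligned}
K^{uu}(x,-x)&=0,&\quad K^{uv}(x,x)&=c_2(x)/(2\epsilon),\\
K^{vv}(x,-x)&=0,&K^{vu}(x,x)&=-c_3(x)/(2\epsilon).
\end{aligned}
\end{equation}
The control laws are
\begin{equation}\label{hyplaw}
\begin{aligned}
U_1&=-\int_{-L}^L\bigl[K^{uu}(-L,\xi)u+K^{uv}(-L,\xi)v\bigr]d\xi,\\
U_2&=\int_{-L}^L\bigl[K^{vu}(L,\xi)u+K^{vv}(L,\xi)v\bigr]d\xi.
\end{aligned}
\end{equation}

\begin{theorem}\label{th-hyp}
Let $\epsilon>0$, let the $c_i$ be continuous, and put $\bar\lambda=\max_{i,x}|c_i(x)|/(2\epsilon)$. Then (\ref{Khyp})--(\ref{Khypbc}) has a unique solution on $\mathcal T$, and each kernel is bounded in modulus by $\bar\lambda\e^{8\bar\lambda|x|}$. The transformation (\ref{Thyp}) is boundedly invertible on $L^2$ and maps solutions of (\ref{hyp1})--(\ref{hyp3}), (\ref{hyplaw}) to solutions of (\ref{target}). The closed loop is exponentially stable in $L^2$, and $u=v=0$ for $t\ge2L/\epsilon$.
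\end{theorem}
\begin{proof}
Let $A^\pm$, $k^\pm$, $P^\pm$ correspond in Proposition~\ref{prop} to
\begin{equation}\label{Mpm}
M^-=-\frac1\epsilon\begin{pmatrix}c_1&c_2\\c_3&c_4\end{pmatrix},\qquad
M^+=\frac1\epsilon\begin{pmatrix}c_4&c_3\\c_2&c_1\end{pmatrix}.
\end{equation}
Equations (\ref{Khyp})--(\ref{Khypbc}) are (\ref{k1})--(\ref{k2}) for $k^-=(K^{uu},K^{uv})$ and $k^+=(K^{vv},K^{vu})$, and $m=2\bar\lambda$. This proves the claims on the kernels, and Lemma~\ref{lem}(b) gives invertibility.

The plant can be written as $(u,v)_t=-\epsilon A^-(u,v)$, and also as $(v,u)_t=\epsilon A^+(v,u)$. Since $\alpha=P^-(u,v)$ and $\beta=P^+(v,u)$, identity (\ref{id}) gives the two PDEs in (\ref{target}). Their boundary conditions are (\ref{hyplaw}). Integrating (\ref{target}) along characteristics shows that the norm of $(\alpha,\beta)$ grows by at most a fixed factor and vanishes for $t\ge2L/\epsilon$. By invertibility the same holds for $(u,v)$.
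\end{proof}

\subsection{Closed-loop well-posedness}
Well-posedness is assumed in~\cite{VK}, but it also follows from (\ref{id}). In either theorem, let $T$ be the transformation and let $\mathcal A$, $\mathcal A_0$ be the spatial operators of plant and target, of order $j=2$ or $j=1$. We have shown that $\mathcal A_0T=T\mathcal A$ on $H^j$. Also, $T$ preserves Cauchy data at $x=0$ (use (\ref{square}) if $j=2$).

Given $w\in H^j$, solve the linear ODE $\mathcal Af=T^{-1}\mathcal A_0w$ with the Cauchy data of $w$ at $0$. Then $\mathcal A_0(Tf-w)=0$ with zero data, so $Tf=w$. Thus $T$ maps $H^j$ onto itself, and closed-loop solutions correspond one-to-one to solutions of the heat or transport target.

\section{Wave equations}\label{sect-wave}
Consider, with continuous coefficients,
\begin{gather}
u_{tt}-u_{xx}=2\lambda(x)u_t+a(x)u_x+b(x)u,\label{wave}\\
u(t,-L)=U_1(t),\qquad u(t,L)=U_2(t).
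\end{gather}
As in~\cite{VK}, first let $b=0$ and put $v=u_x-u_t$, $w=u_x+u_t$. The pair $(v,w)$ solves (\ref{hyp1})--(\ref{hyp2}) with $\epsilon=1$ and
\[
c_1=-c_3=\lambda-a/2,\qquad c_4=-c_2=\lambda+a/2.
\]
Solutions of (\ref{wave}) are understood through this system. Let $V_1,V_2$ be the feedbacks (\ref{hyplaw}) computed for $(v,w)$.

\begin{corollary}
If $b=0$, then under the control laws
\[
\dot U_1=u_x(t,-L)-V_1,\qquad\dot U_2=V_2-u_x(t,L),
\]
the pair $(u_x,u_t)$ is exponentially stable in $L^2$ and vanishes for $t\ge2L$.
\end{corollary}
\begin{proof}
The laws say that $v(t,-L)=V_1$ and $w(t,L)=V_2$, so Theorem~\ref{th-hyp} applies.
\end{proof}

Constants are equilibria of this closed loop, so $u$ comes to rest but need not reach zero. If $\lambda+a/2\in C^1$, another choice of states removes the constant and allows any continuous $b$. Keep $c_1,c_4$ as above and put $\zeta=u_t-u_x-c_4u$. Then
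\[
\zeta_t=-\zeta_x+c_1\zeta+(b+c_1c_4-c_4')u,\quad u_t=u_x+\zeta+c_4u.
\]
Let $V_1,V_2$ now be the feedbacks (\ref{hyplaw}) for $(\zeta,u)$. By Theorem~\ref{th-hyp}, the laws $\dot U_1=u_x(t,-L)+c_4(-L)U_1+V_1$ and $U_2=V_2$ give $u=0$ for $t\ge2L$.

\section{Explicit kernels and control laws}\label{sect-explicit}
Let $M$ be constant, and put
\[
\kappa=M_{12}M_{21},\quad\rho^2=\kappa(x^2-\xi^2),\quad E=\e^{(M_{22}-M_{11})z},
\]
with $y=(x+\xi)/2$ and $z=(x-\xi)/2$ as before. The solution of (\ref{k1})--(\ref{k2}) is
\begin{equation}\label{explicit}
k_1=-\frac\kappa2(x+\xi)E\,\frac{\I_1(\rho)}\rho,\qquad
k_2=-\frac{M_{12}}2E\,\I_0(\rho).
\end{equation}
Here $\I_0,\I_1$ are modified Bessel functions. Both $\I_0(\rho)$ and $\I_1(\rho)/\rho$ are entire in $\rho^2$, so $\kappa$ may have any sign.

To check (\ref{explicit}), let $\phi(r)=\sum_{n\ge0}r^n/(n!)^2$, for which $(r\phi')'=\phi$. Then (\ref{explicit}) reads
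\[
k_1=-\tfrac12\kappa Ey\,\phi'(\kappa yz),\qquad k_2=-\tfrac12M_{12}E\,\phi(\kappa yz).
\]
Since $D_+=\partial_y$ and $D_-=\partial_z$, we get $D_+k_1=M_{21}k_2$ and $D_-k_2=M_{12}k_1+(M_{22}-M_{11})k_2$, which is (\ref{k1}). Setting $y=0$ in $k_1$ and $z=0$ in $k_2$ gives (\ref{k2}).

\subsection{Reaction-diffusion equations}
For (\ref{Mq}) we have $\kappa=q$ and $E=1$, so $K=-\frac q2(x+\xi)\I_1(\rho)/\rho$. If $q>0$, the laws (\ref{rdlaw}) become
\[
U_{1,2}=-\frac{\sqrt q}2\int_{-L}^L\sqrt{\frac{L\pm\xi}{L\mp\xi}}\,
\I_1\!\left[\sqrt{q(L^2-\xi^2)}\right]u(t,\xi)\,d\xi,
\]
with the upper signs for $U_1$. These are the laws of~\cite{VK}.

\subsection{Hyperbolic systems}
Both matrices in (\ref{Mpm}) give $\kappa=c_2c_3/\epsilon^2$ and $E=\exp[(c_1-c_4)(x-\xi)/(2\epsilon)]$. The kernels in (\ref{hyplaw}) are therefore
\begin{gather*}
K^{uu}=K^{vv}=-\frac{c_2c_3}{2\epsilon^2}(x+\xi)E\,\frac{\I_1(\rho)}\rho,\\
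K^{uv}=\frac{c_2}{2\epsilon}E\,\I_0(\rho),\qquad
K^{vu}=-\frac{c_3}{2\epsilon}E\,\I_0(\rho).
\end{gather*}

\section{Comparison of unilateral and bilateral gains}\label{sect-comp}
For (\ref{rd}) with constant $\lambda>0$, the $L^1$ norm $J_1$ of the unilateral gain is compared numerically in~\cite{VK} with the sum $J_2$ of the $L^1$ norms of the two bilateral gains. Both can be computed exactly in terms of $\delta=L\sqrt q$.

Taking $u\equiv1$ in (\ref{square}) shows that $w=T1$ solves $w''=qw$, $w(0)=1$, $w'(0)=0$. Hence $T1=\cosh(\sqrt q\,x)$. Since $K(L,\cdot)\le0\le K(-L,\cdot)$, evaluating at $x=\pm L$ gives
\[
J_2=2(\cosh\delta-1).
\]
With $u(t,-L)=0$ and the same target, the unilateral gain at $x=L$ is~\cite{book}
\[
-q(\xi+L)\frac{\I_1(\sigma)}\sigma=\frac d{d\xi}\I_0(\sigma),\quad
\sigma^2=q\bigl(4L^2-(\xi+L)^2\bigr).
\]
It has constant sign, so $J_1=\I_0(2\delta)-1$. Therefore
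\[
J_1-J_2=\sum_{n\ge2}\left[\binom{2n}n-2\right]\frac{\delta^{2n}}{(2n)!}>0
\]
for every $\delta>0$. This proves the advantage of bilateral control that~\cite{VK} observes for large $\delta$. The crossover near $\delta=2$ reported there does not occur with this gain. The unilateral gain printed in~\cite{VK} has the factor $\xi$ where the shift to $[-L,L]$ gives $\xi+L$.

\section{Concluding remarks}\label{sect-concl}
The bilateral designs of~\cite{VK} all follow from identity (\ref{id}). One application for each state gives the hyperbolic and wave designs, and two successive applications give the reaction-diffusion design. The argument relies on the speeds being equal and opposite, since this makes the edges of the hourglass characteristic and yields (\ref{leib}). We make no claim for unequal or spatially varying speeds.

\end{document}
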